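\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\p}{\partial}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ER}{\mathcal{ER}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Optimal Investment with Stopping in Incomplete Markets:\\ Gambling and Smoothness at the Free Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a manager chooses a portfolio and a stopping time in a finite horizon to maximize the discounted power utility, with exponent in $(0,1)$, of wealth plus a fixed salary. The market is driven by an elliptic factor process with smooth bounded coefficients and arbitrary correlation with the stocks, so the dual transformation does not in general linearize the problem. We prove that the value function is locally $C^{1,1}$ in wealth and factor. The exercise region lies below a wealth threshold which, where positive and finite, is locally Lipschitz and locally semiconcave in the factor. Its finer behaviour depends on one scalar equation. Where this equation has a root and the associated portfolio is nondegenerate, the free boundary is $C^\infty$. Suppose instead that the Merton portfolio hedges the boundary, the unhedgeable risk is below an explicit level, and a paraboloid touches the boundary from below. Then the value function is affine on an interval of wealth on which \textit{no optimal strategy exists} and every leverage bound is costly. We show that this happens in a nonempty open set of markets with one stock and one factor. In a truncated Kim--Omberg example, the first case holds for weak correlation and the second occurs for correlation near $-1$.

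\vspace{0.2cm}
\noindent{\bf MSC Classification (2020):} 35R35; 60G40; 91G10; 93E20.
\end{abstract}

\section{Introduction}

An investor who may leave the market at any time before a deadline has to choose her portfolio and her exit time together. The result is a mixed problem of control and stopping, whose Hamilton--Jacobi--Bellman (HJB) equation is a fully nonlinear variational inequality. One wants to know whether an optimal strategy exists, when the investor should stop, and how she invests just before stopping.

In complete markets these questions are treated by duality. Karatzas-Wang (2000) reduced the problem to a family of pure stopping problems. Jian-Li-Yi (2014) considered a manager with power utility and a fixed salary in a market with constant coefficients. From a linear dual obstacle problem they derived a strictly concave value function and a smooth wealth threshold below which the manager stops. Other utilities are treated in Guan-Li-Xu-Yi (2015) and Ma-Xing-Zheng (2019). Dual stopping problems with a second state variable appear in Ferrari-Zhu (2022), in Xing-Ma-Zheng (2024) and, for a borrowing constraint in the complete Kim--Omberg market, in Ferrari-Sch\"utz (2026). In all of these works the dual operator is linear.

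For the free boundary itself, De Angelis-Stabile (2019) prove Lipschitz continuity by probabilistic arguments when there is no control. Figalli-Shahgholian (2015) and Audrito-Kukuljan (2023) extend the theory of Caffarelli (1977) to fully nonlinear equations that are uniformly parabolic.

Our motivation is to learn which conclusions of Jian-Li-Yi (2014) survive when investment opportunities are random and cannot be fully hedged. There are two difficulties. Firstly, the dual equation is as nonlinear as the original one. Secondly, the portfolio is unbounded and the state process may degenerate, so the Hamiltonian is neither finite everywhere nor uniformly elliptic.

We work in factor markets with smooth bounded coefficients and an elliptic factor. The threshold rule survives in all of them (Theorems \ref{th:value} and \ref{th:lip}), but strict concavity and the existence of an optimal strategy do not. Let $f$ be the rate of loss from waiting at a point of the free boundary, and let $q$ be the slope of the boundary in the factor. We define an explicit number $\Lambda(q)$. It is infinite unless the Merton portfolio hedges the traded risk of the boundary, and then it measures the untraded risk.
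\begin{itemize}
\item If $\Lambda(q)<f$ and a paraboloid touches the boundary from below, then the value function is affine on an interval of wealth above the threshold, and there the supremum is not attained. Conversely, such an interval forces $\Lambda(q)\le f$ for some slope (Theorem \ref{th:gamble}).
\item If $\Lambda(q)>f$ for every slope, and an explicit limiting portfolio keeps the state process nondegenerate, then the boundary is $C^\infty$ near the point (Theorem \ref{th:smooth}).
\item The first case occurs in an open set of one-factor markets. It is excluded, and an optimal strategy exists, if the market price of risk stays away from the span of the factor loadings (Theorems \ref{th:free} and \ref{th:one}).
\end{itemize}

The closest earlier results on the first case are two examples. Karatzas-Wang (2000) show that an optimal strategy can fail to exist in a market without risk premium. Henderson-Hobson (2008) show that the risk-averse owner of an indivisible untraded asset may want fair gambles. Here the risk premium is nonzero, the reward is a strictly concave function of liquid wealth, and the effect is stable under perturbation of all market coefficients. To our knowledge this mechanism has not been identified before. Among the tools, the bound on second derivatives follows Krylov (1980), the use of convex blow-ups follows Caffarelli (1977), and the partial Legendre transformation follows Kinderlehrer-Nirenberg (1977).

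The plan is as follows. Section 2 sets up the model and proves the regularity of the value function. Section 3 obtains an inequality from the dual transformation. Section 4 shows that the free boundary is Lipschitz and semiconcave. Sections 5 and 6 treat the two cases above, and Section 7 applies them to concrete classes of markets. Section 8 lists what remains open.

\section{Model Formulation}

\subsection{The manager's problem}

Let $W$ and $B$ be independent Brownian motions of dimensions $n$ and $m$ under $\PP$, with their augmented filtration. A factor $Y$ in $\R^d$ follows
\begin{equation}\label{eq:Y}
dY_s=b(Y_s)\,ds+\sigma(Y_s)\,dW_s+\eta(Y_s)\,dB_s,\qquad Y_0=y.
\end{equation}
There is a bank account with constant rate $r>0$. There are $n$ stocks driven by $W$, with an invertible volatility matrix and market price of risk $\theta(Y_s)\in\R^n$. \textit{Throughout the paper, $b,\sigma,\eta,\theta$ are bounded together with all their derivatives, and $a=\sigma\sigma^\top+\eta\eta^\top$ is positive definite at every point.} We write $\mathcal L_Y=\frac12\tr(aD_y^2)+b\cdot D_y$.

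A portfolio is described by its exposure $\pi_s\in\R^n$ to $W$, so that wealth satisfies
\begin{equation}\label{eq:X}
dX_s=rX_s\,ds+\pi_s\cdot(\theta(Y_s)\,ds+dW_s),\qquad X_0=x.
\end{equation}
It is admissible if it is progressively measurable, $\int_0^T|\pi_s|^2ds<\infty$ almost surely, and $X\ge0$. Given $K>0$ and $0<\gamma<1$, the manager's value function is
\begin{equation}\label{eq:V}
V(t,x,y)=\sup_{\pi,\ \tau\le T-t}\E\big[e^{-r\tau}G(X_\tau)\big],\qquad G(x)=\frac1\gamma(x+K)^\gamma .
\end{equation}
For constant $\theta$ this is the problem of Jian-Li-Yi (2014).

It is useful to make the set of strategies independent of $y$. Let $\Q$ be the Girsanov measure under which $\tilde W=W+\int\theta(Y)\,ds$ and $B$ are Brownian motions, and let $L$ be the density process of $\PP$ with respect to $\Q$. Then
\begin{equation}\label{eq:Q}
dY=(b-\sigma\theta)(Y)\,ds+\sigma(Y)\,d\tilde W+\eta(Y)\,dB,\qquad dL=L\,\theta(Y)\cdot d\tilde W,\quad L_0=1 .
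\end{equation}
By strong uniqueness, $(\tilde W,B)$ generates the same filtration as $(W,B)$. The admissible wealth processes are $X_s=xe^{rs}I_s$, where $I\ge0$ is a stochastic integral of $\tilde W$ starting from $1$. We may therefore fix $(\Q,\tilde W,B)$ and write
\begin{equation}\label{eq:VQ}
V(t,x,y)=\sup_{I,\ \tau\le T-t}\E^\Q\big[L_\tau e^{-r\tau}G(xe^{r\tau}I_\tau)\big],
\end{equation}
where only $L$ depends on $y$.

\subsection{HJB equation}

In $\mathcal O=(0,T)\times(0,\infty)\times\R^d$, the HJB equation is $\max\{\p_tV+\sup_\pi\mathcal L^\pi V,\ G-V\}=0$, where
\[
\mathcal L^\pi V=\tfrac12|\pi|^2\p_{xx}V+\pi\cdot(\theta\,\p_xV+\sigma^\top D_y\p_xV)+rx\,\p_xV+\mathcal L_YV-rV .
\]
The exercise region $\ER$ and the continuation region $\CR$ are the subsets of $\mathcal O$ where $V=G$ and $V>G$. We mostly use the variables
\[
\xi=\log(x+K),\qquad p=\frac{\pi}{x+K},\qquad w(t,\xi,y)=\frac{V}{G}-1,
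\]
and $D$ denotes the gradient in $(\xi,y)$. Put $A^pu=G^{-1}\mathcal L^\pi(Gu)$. The second order part of $A^p$ is $\frac12\tr(a^pD^2u)$, where $a^p$ is the matrix of the quadratic form
\[
(\alpha,\beta)\mapsto|\alpha p+\sigma^\top\beta|^2+|\eta^\top\beta|^2,\qquad(\alpha,\beta)\in\R\times\R^d .
\]
Hence $a^p$ is positive definite exactly when $p$ lies outside the space of \textit{degenerate portfolios}
\[
\mathcal D(y)=\{\sigma(y)^\top\beta:\ \eta(y)^\top\beta=0\}.
\]
If $\eta\eta^\top$ is positive definite, then $\mathcal D=\{0\}$. With $c_\gamma=\gamma(1-\gamma)$, a direct calculation gives
\begin{equation}\label{eq:A1}
A^p1=-\gamma f-\frac{c_\gamma}2|p-p_0|^2,
\end{equation}
where
\[
p_0(y)=\frac{\theta}{1-\gamma},\qquad \kappa(y)=\frac{|\theta|^2}{2(1-\gamma)}-r\frac{1-\gamma}\gamma,\qquad f(\xi,y)=rKe^{-\xi}-\kappa(y).
\]
Here $p_0$ is the Merton portfolio and $f$ is the rate of loss from waiting.

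Let $H[\phi]=\sup_pA^p(1+\phi)$. It depends on the point and on the jet $(\phi,D\phi,D^2\phi)$. We call a jet \textit{concave} if $\p_{xx}(G(1+\phi))<0$. On the open set of concave jets, $H$ and its maximizer $p$ are smooth, and the derivative of $H$ in $D^2\phi$ is $\frac12a^p$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{thm}\label{th:value}\sl
The function $V$ is concave in $x$, and $\p_tV$ and $D^2_{x,y}V$ are locally bounded in $\mathcal O$. There is a function $g(t,y)\in[0,\infty]$, nondecreasing in $t$, such that $\ER=\{x\le g(t,y)\}$. Moreover, $f\ge0$ on $\ER$.
\end{thm}

We first collect the basic properties of $V$.

\begin{lem}\label{lem:basic}\sl
\begin{itemize}
\item[(1)] $G\le V\le e^{C(T-t)}G$ and $V(t,0,y)=G(0)$. The function $w$ is nonincreasing in $t$ and nondecreasing in $\xi$.
\item[(2)] $V$ is continuous on $\overline{\mathcal O}$ and locally semiconvex in $\mathcal O$. For bounded $x$ it is Lipschitz in $y$, with a constant depending on the market only through the $C^1$ norms of the coefficients. For bounded $x$ and $t$ away from $T$ it is Lipschitz in $t$.
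\item[(3)] $e^{-rs}V(t+s,X_s,Y_s)$ is a $\PP$-supermartingale for every admissible portfolio.
\item[(4)] If a smooth $\phi$ touches $w$ from below at a point of $\mathcal O$, then $\p_t\phi+H[\phi]\le0$ there. If it touches from above at a point of $\CR$ with a concave jet, then $\p_t\phi+H[\phi]\ge0$ there.
\end{itemize}
\end{lem}

\pf (1) The upper bound follows from It\^o's formula, since $A^p1\le\gamma\kappa$. Zero wealth stays zero, and a longer horizon allows more stopping times. For $\lambda\ge0$, the process $X^\lambda_s=e^\lambda X_s+(e^\lambda-1)Ke^{rs}$ is an admissible wealth process, and
\begin{equation}\label{eq:shift}
X_s^\lambda+K=e^\lambda\big[X_s+K+(1-e^{-\lambda})K(e^{rs}-1)\big].
\end{equation}
It starts from $\xi+\lambda$ and satisfies $G(X^\lambda_s)\ge e^{\gamma\lambda}G(X_s)$. Thus $w$ is nondecreasing in $\xi$.

(2) Rescale time in \eqref{eq:Q}--\eqref{eq:VQ} to $[0,1]$. The set of pairs $(I,\tau)$ no longer depends on $t$, and the coefficients depend smoothly on $\sqrt{T-t}$. The running suprema of $L$ and of its first two derivatives in $(\sqrt{T-t},y)$ have bounded moments of every order. Also $|x^jG^{(j)}(x)|\le G(x)$ for $j\le2$, and $\E^\Q I_\tau\le1$. Since $\gamma<1$, H\"older's inequality bounds the first two derivatives of the expectation in \eqref{eq:VQ} with respect to $(\sqrt{T-t},\log x,y)$. The bound is uniform in $(I,\tau)$, in $y$ and in bounded $x$. The same inequality gives equicontinuity at $x=0$. Taking the supremum proves (2).

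(3), (4) Let $V^N$ be the value with the restriction $|\pi|\le NX$ and the reward $G\wedge N$. In the variables $(\log x,y)$ this problem has a compact control set and bounded Lipschitz data. By Krylov (1980, Chapter 3) and Pham (1998), $V^N$ is continuous, satisfies (3) for the restricted portfolios, and is a viscosity solution of the HJB equation with this restriction and reward.

Any $I$ is approximated by $(1-\eps)I+\eps$, which is a stochastic exponential. Truncating its integrand shows that every wealth process is a limit of restricted ones, uniformly in time and in probability. Fatou's lemma gives $V^N\uparrow V$, and then (3). By Dini's theorem the convergence is locally uniform in $\mathcal O$. Near a given point and concave jet, the restriction on $\pi$ is inactive for large $N$. So (4) follows from the stability of viscosity solutions. \epf

\noindent{\bf Proof of Theorem \ref{th:value}:} For every constant $\pi$ we have $\p_tV+\mathcal L^\pi V\le0$ in the viscosity sense. For a linear degenerate elliptic operator with smooth coefficients, such an inequality also holds in distributions (see Ishii (1995)). Dividing by $|\pi|^2$ and letting $|\pi|\to\infty$ gives $\p_{xx}V\le0$. Taking $\pi=0$ gives $\tr(aD_y^2V)\le C$ locally, because $V$ is locally Lipschitz. By semiconvexity, $D^2_{x,y}V$ plus a multiple of the identity is locally a nonnegative matrix of measures. Its trace is bounded by the last two inequalities, so it is a bounded function.

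The existence and monotonicity of $g$ follow from Lemma \ref{lem:basic}(1). On $\ER$, Lemma \ref{lem:basic}(4) with $\phi=0$ gives $f\ge0$. \epf

In particular $Dw$ is continuous and vanishes on $\ER$. We write
\[
\Gamma(t,y)=\log(g(t,y)+K),
\]
and call $(t,\Gamma(t,y),y)$ a \textit{boundary point} if $0<t<T$ and $0<g(t,y)<\infty$.

\medskip
\noindent{\bf Remark:} The threshold can vanish even for constant coefficients. If $g>0$, concavity gives $V\le G(0)+G'(0)x$. Merton's strategy gives $V\ge e^{\gamma\kappa(T-t)}x^\gamma/\gamma$. These bounds are incompatible when $\kappa>0$ and $T-t$ is large.

\section{Dual transformation}

For $z>0$ define
\[
v(t,z,y)=\max_{x\ge0}\,(V(t,x,y)-xz),\qquad\varphi(z)=\max_{x\ge0}\,(G(x)-xz).
\]
Then $v\ge\varphi$. We use only $z=e^{-(1-\gamma)\zeta}$ with $\zeta>\log K$. For such $z$ we have $\varphi(z)=\frac{1-\gamma}\gamma z^{\gamma/(\gamma-1)}+Kz$, with maximizer $x=e^\zeta-K$. Since $V$ is concave and $C^1$ in $x$,
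\begin{equation}\label{eq:contact}
v(t,z,y)=\varphi(z)\quad\Longleftrightarrow\quad\zeta\le\Gamma(t,y).
\end{equation}
For every $\nu\in\R^m$ we also have the identity
\begin{equation}\label{eq:drift}
\tfrac12(|\theta|^2+|\nu|^2)z^2\varphi''(z)-r\varphi(z)=-e^{\gamma\zeta}\Big(f(\zeta,y)-\frac{|\nu|^2}{2(1-\gamma)}\Big).
\end{equation}
Given a bounded process $\nu$, which prices the untraded risk, let
\begin{equation}\label{eq:zeta}
(1-\gamma)\,d\zeta_s=\theta(Y_s)\cdot dW_s+\nu_s\cdot dB_s+\tfrac12(|\theta(Y_s)|^2+|\nu_s|^2)\,ds,\qquad Z_s=e^{-(1-\gamma)\zeta_s}.
\end{equation}
Both $Z_s$ and $e^{-rs}X_sZ_s$ are nonnegative local martingales under $\PP$.

\begin{lem}\label{lem:dual}\sl
Let $\Pi\ge0$ be an It\^o process with $\Pi_0=0$, and let $\rho$ be the first time it reaches $\delta^2$. Suppose that up to time $\rho$ the drift of $\Pi$ is at most $C_1$, the process $\zeta$ stays in a compact subset of $(\log K,\infty)$, and
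\[
f(\zeta_s,Y_s)-\frac{|\nu_s|^2}{2(1-\gamma)}\ge c>0 .
\]
Put $c_1=ce^{-rT}K^\gamma$. Then every strategy starting from $(t,x,y)$ satisfies
\begin{equation}\label{eq:weak}
\E[e^{-r\tau}G(X_\tau)]\le\varphi(Z_0)+xZ_0-c_1\E[\tau\wedge\rho]+\E\big[\1_{\{\rho\le\tau\}}(v-\varphi)(t+\rho,Z_\rho,Y_\rho)\big].
\end{equation}
If in addition $(v-\varphi)(t+\rho,Z_\rho,Y_\rho)\le c_1\delta^2/C_1$ on $\{\rho\le T-t\}$, then $\zeta_0\le\Gamma(t,y)$.
\end{lem}

\pf By Lemma \ref{lem:basic}(3), the expected reward does not decrease if on $\{\rho\le\tau\}$ we replace it by $e^{-r\rho}V(t+\rho,X_\rho,Y_\rho)$. At time $\tau\wedge\rho$ use $G\le\varphi(Z)+XZ$ and $V\le v+XZ$. Then \eqref{eq:weak} follows from It\^o's formula for $e^{-rs}\varphi(Z_s)$, from \eqref{eq:drift}, and from the supermartingale property of $e^{-rs}X_sZ_s$.

Next, $\delta^2\PP(\rho\le\tau)\le\E\Pi_{\tau\wedge\rho}\le C_1\E[\tau\wedge\rho]$. Under the additional hypothesis, the last two terms of \eqref{eq:weak} therefore have a nonpositive sum. Taking the supremum over strategies and over $x$ gives $v(t,Z_0,y)\le\varphi(Z_0)$, and \eqref{eq:contact} applies. \epf

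The first application locates the free boundary at maturity. Where $\kappa>0$, let
\[
\Gamma_T(y)=\log\frac{rK}{\kappa(y)}
\]
be the zero of $f(\cdot,y)$. By Theorem \ref{th:value}, $\Gamma\le\max\{\Gamma_T,\log K\}$ there.

\begin{lem}\label{lem:T}\sl
If $\xi>\log K$ and $f(\xi,y)>0$, then $\Gamma(t,y)\ge\xi$ for all $t$ close to $T$. This is uniform when $\xi$ ranges over a compact subset of $(\log K,\infty)$, $f(\xi,y)$ is bounded away from zero, and the coefficients are bounded in $C^1$.
\end{lem}

\pf Apply Lemma \ref{lem:dual} with $\nu=0$, $\zeta_0=\xi$, $\Pi=|\zeta-\xi|^2+|Y-y|^2$ and a small fixed $\delta$. By Lemma \ref{lem:basic}(1), $v-\varphi\le C(T-t)$ for $z$ in a compact subset of $(0,\infty)$. So the additional hypothesis holds for $t$ close to $T$. \epf

\section{Lipschitz continuity and semiconcavity of the free boundary}

\begin{thm}\label{th:lip}\sl
For every $\bar x>0$, the function $\Gamma\wedge\log(\bar x+K)$ is locally Lipschitz in $(0,T)\times\R^d$. Its Lipschitz constant in $y$ is uniform in $t$, and depends on the market only through the $C^1$ norms of the coefficients. Near every boundary point, $\Gamma(t,\cdot)$ is semiconcave, uniformly in $t$.
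\end{thm}

The proof rests on the following lemma. Perturbing the initial state costs at most a multiple of the expected holding time, and a little more wealth earns this cost back.

\begin{lem}\label{lem:cone}\sl
\begin{itemize}
\item[(1)] Given $\bar x>0$ and $0<\delta\le\frac12$, there is $M$ such that
\[
w(t+h_0,\xi+M\ell,y+h)\ge w(t,\xi,y)
\]
whenever $0<x\le\bar x$, $t\le T-2\delta$ and $\ell=|h_0|+|h|$ is small. For $h_0=0$ this holds for all $t<T$, with $M$ depending on the market only through the $C^1$ norms.
\item[(2)] Near a boundary point there is $M$ such that, for small $\ell=|\lambda|+|h|$,
\[
w(t,\xi+\lambda+M\ell^2,y+h)+w(t,\xi-\lambda+M\ell^2,y-h)\ge2w(t,\xi,y).
\]
\end{itemize}
\end{lem}

\pf In this proof $\E$ means $\E^\Q$. Part (1) implies
\begin{equation}\label{eq:lip}
\Gamma(t+h_0,y+h)\le\Gamma(t,y)+M\ell\qquad\mbox{if }g(t,y)<\bar x .
\end{equation}
So when proving (2) we may use that $g$ is continuous near the boundary point.

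\textit{Step 1: localization.} In case (1) put $x_-=0$. In case (2) let $x_-$ and $\bar x$ be half and twice the value of $g$ at the boundary point. Then take $\delta\le\frac12$ so small that within distance $3\delta$ of its $(t,y)$ coordinates we have $0<t<T$ and $g>x_-$. In both cases $w=0$ at wealth $x_-$ at all the points used below. Choose $x_+\ge\bar x+1$ so large that
\begin{equation}\label{eq:xplus}
(1+\sup w)\Big(\frac{x_++K}{x+K}\Big)^\gamma\le\gamma\,\frac{x_+-x}{x+K}\qquad\mbox{for }0\le x\le\bar x .
\end{equation}
Let $U^h=(Y^h,L^h)$ solve \eqref{eq:Q} from $(y+h,1)$, and put $U=U^0$. In the two cases, let $\Xi_s$ be the increment over $[0,s]$ of
\[
\Big(s,\ U,\ \frac{U^h-U}\ell\Big)\qquad\mbox{and}\qquad\Big(s,\ U,\ \frac{U^{h}-U}\ell,\ \frac{U^{-h}-U}\ell,\ \frac{U^h+U^{-h}-2U}{\ell^2}\Big),
\]
respectively. By Taylor's formula, the It\^o coefficients of $\Xi$ are bounded independently of $\ell$ while $|\Xi|\le\delta$. During that time all the densities lie in $[\frac14,2]$.

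Take a strategy that is optimal from $(t,x,y)$ up to $\eps G(x)$. Let $\rho$ be the first time that $|\Xi|=\delta$ or $X\in\{x_-,x_+\}$, and let $A=\{\rho\le\tau,\ X_\rho>x_-\}$. From now on write $\tau$ for $\tau\wedge\rho$. With $X^\lambda$ as in \eqref{eq:shift}, define
\[
R(h_0,\lambda,h)=e^{-r\tau}\Big(\frac{X^\lambda_\tau+K}{X^\lambda_0+K}\Big)^\gamma\Big[1+\1_A\,w\big(t+h_0+\tau,\log(X_\tau^\lambda+K),Y^h_\tau\big)\Big],\qquad R=R(0,0,0).
\]
In case (2), small negative $\lambda$ are allowed, because $X\ge x_->0$ until $\tau$. Lemma \ref{lem:basic}(3) gives
\begin{equation}\label{eq:two}
1+w(t,\xi,y)-\eps\le\E[L_\tau R],\qquad 1+w(t+h_0,\xi+\lambda,y+h)\ge\E[L^h_\tau R(h_0,\lambda,h)].
\end{equation}
By \eqref{eq:shift} and the monotonicity of $w$, for small $\lambda\le\lambda'$,
\begin{equation}\label{eq:gain}
R(h_0,\lambda',h)-R(h_0,\lambda,h)\ge c(\lambda'-\lambda)\tau .
\end{equation}

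\textit{Step 2: the main estimate.} We claim that
\begin{equation}\label{eq:key}
\Q(A)+\E(R-1)^2+\E|\Xi_\tau|^2\le C(\E\tau+\eps).
\end{equation}
It\^o's formula gives $\E|\Xi_\tau|^2\le C\E\tau$. Moreover,
\[
R\le1+\gamma\,\frac{X_\tau-x}{x+K}-c(X_\tau-x)^2+C|\Xi_\tau|^2 .
\]
Outside $A$ this is the strong concavity of $G$ on $[0,x_+]$. If $X_\tau=x_+$ it follows from \eqref{eq:xplus}, and if $|\Xi_\tau|=\delta$ it holds for large $C$. Put $\mu=\E(X_\tau-x)^2$. Since $X$ is bounded until $\tau$,
\[
\E[L_\tau(X_\tau-x)]=\E[(L_\tau-1)(X_\tau-x)]+\E\int_0^\tau rX_s\,ds\le C\sqrt{\mu\,\E\tau}+C\E\tau .
\]
The first inequality in \eqref{eq:two} and $w\ge0$ now give $-\eps\le C\sqrt{\mu\,\E\tau}+C\E\tau-c\mu$. Hence $\mu\le C(\E\tau+\eps)$. Finally $\1_A\le\delta^{-2}|\Xi_\tau|^2+(X_\tau-x)^2$ and $|R-1|\le C(\tau+|X_\tau-x|+\1_A)$. This proves \eqref{eq:key}.

\textit{Step 3: proof of (1).} Lemma \ref{lem:basic}(2) gives $|R(h_0,0,h)-R|\le C\ell\1_A$. This is the only place where the distance to $T$ is needed, and only if $h_0\ne0$. Since $\E[L^h_\tau-L_\tau]=0$, \eqref{eq:two}--\eqref{eq:key} and the Cauchy--Schwarz inequality yield
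\begin{align*}
w(t+h_0,\xi+M\ell,y+h)-w(t,\xi,y)+\eps&\ge\E\big[L^h_\tau(R(h_0,M\ell,h)-R)\big]+\E\big[(L^h_\tau-L_\tau)(R-1)\big]\\
&\ge cM\ell\,\E\tau-C\ell(\E\tau+\eps).
\end{align*}
Take $M=C/c$ and let $\eps\to0$.

\textit{Step 4: proof of (2).} Write $R^\pm=R(0,\pm\lambda,\pm h)$, $L^\pm=L_\tau^{\pm h}$ and $L=L_\tau$. In the definition of $R$, the first two $\lambda$-derivatives of the factor before the square bracket are $O(\tau)$. By Theorem \ref{th:value}, $w$ is $C^{1,1}$ in $(\xi,y)$ on the compact set involved. Therefore
\[
|R^\pm-R|\le C\ell(\tau+\1_A),\qquad|R^++R^--2R|\le C\ell^2(\tau+\1_A).
\]
Now use the identity
\[
L^+R^++L^-R^--2LR=(L^++L^--2L)R+\sum_\pm(L^\pm-L)(R^\pm-R)+L(R^++R^--2R).
\]
In the expectation of the first term on the right we may replace $R$ by $R-1$. By \eqref{eq:key}, the whole expectation is at least $-C\ell^2(\E\tau+\eps)$. By \eqref{eq:gain}, the additional shift $M\ell^2$ adds at least $cM\ell^2\E\tau$. We conclude from \eqref{eq:two} as in Step 3. \epf

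\noindent{\bf Proof of Theorem \ref{th:lip}:} The Lipschitz statements follow from \eqref{eq:lip}. For semiconcavity, apply Lemma \ref{lem:cone}(2) with $\xi$ slightly above $\Gamma(t,y)$ and with
\[
\lambda=\tfrac12[\Gamma(t,y+h)-\Gamma(t,y-h)]=O(|h|).
\]
One of the two terms on the left is positive. In either case, $\xi+M\ell^2>\frac12[\Gamma(t,y+h)+\Gamma(t,y-h)]$. Let $\xi\downarrow\Gamma(t,y)$. \epf

\section{Gambling at the free boundary}

In this section and the next, $P_0=(t_0,\xi_0,y_0)$ is a boundary point. We put
\[
g_0=g(t_0,y_0),\qquad z_0=G'(g_0),\qquad f_0=f(\xi_0,y_0)\ge0 .
\]
Coefficients without an argument are evaluated at $y_0$. A \textit{slope} at $P_0$ is a supergradient of $\Gamma(t_0,\cdot)$ at $y_0$. By Theorem \ref{th:lip}, the slopes form a nonempty compact convex set.

For a function with zero value, zero gradient and Hessian $\mathsf M$ at $P_0$, the Hamiltonian equals
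\[
H_0(\mathsf M)=\sup_p\Big[\tfrac12\tr(a^p\mathsf M)-\tfrac{c_\gamma}2|p-p_0|^2\Big]-\gamma f_0 .
\]
If the boundary has slope $q$, the natural local model for $w$ is
\begin{equation}\label{eq:half}
h_q(\xi,y)=\tfrac12c_\gamma k\,\big((\xi-q\cdot y)^+\big)^2 ,
\end{equation}
in coordinates centred at $P_0$. Strict concavity of $V$ corresponds to $k<1$. For $0\le k<1$, the equation $H_0(D^2h_q)=0$ in $\{\xi>q\cdot y\}$ reads
\begin{equation}\label{eq:k}
\frac{1-\gamma}2\Big[\frac k{1-k}\,|p_0-\sigma^\top q|^2+k\,|\eta^\top q|^2\Big]=f_0 ,
\end{equation}
and the supremum is attained at
\begin{equation}\label{eq:pq}
p(q)=\frac{p_0-k\sigma^\top q}{1-k}.
\end{equation}
As $k\uparrow1$, the left side of \eqref{eq:k} increases to
\[
\Lambda(q)=\begin{cases}\dfrac{1-\gamma}2\,|\eta^\top q|^2,&\sigma^\top q=p_0,\\[2mm]+\infty,&\sigma^\top q\ne p_0 .\end{cases}
\]
So \eqref{eq:k} has a unique root in $[0,1)$ if $\Lambda(q)>f_0$, and none if $\Lambda(q)<f_0$. We begin with the latter case.

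\begin{thm}\label{th:gamble}\sl
\begin{itemize}
\item[(1)] Suppose that $\Lambda(q)<f_0$ and that, for $y$ near $y_0$,
\begin{equation}\label{eq:touch}
\Gamma(t_0,y)\ge\xi_0+q\cdot(y-y_0)-C|y-y_0|^2 .
\end{equation}
Then there is $x_1>g_0$ with the following properties. The function $V(t_0,\cdot,y_0)$ is affine on $[g_0,x_1]$. For every $x\in(g_0,x_1)$, the supremum defining $V(t_0,x,y_0)$ is not attained, and every restriction $|\pi|\le NX$ lowers it strictly.
\item[(2)] Conversely, if $V(t_0,\cdot,y_0)$ is affine on $[g_0,x_1]$ for some $x_1>g_0$, then $\Lambda(q)\le f_0$ for some slope $q$.
\end{itemize}
\end{thm}

\pf (1) \textit{Step 1: a dual process that follows the boundary.} In \eqref{eq:zeta} take $Y_0=y_0$ and $\nu_s=(1-\gamma)\eta(Y_s)^\top q$. Put $S_s=\zeta_s-\xi_0-q\cdot(Y_s-y_0)$. The $dB$ terms cancel, so
\[
dS_s=\big(p_0(Y_s)-\sigma(Y_s)^\top q\big)\cdot dW_s+O(1)\,ds .
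\]
Since $\Lambda(q)$ is finite, the diffusion coefficient is $O(|Y_s-y_0|)$. For small $\delta$ let
\[
\Pi_s=s+|Y_s-y_0|^2+\delta^{-2}(S_s-S_0)^2 ,
\]
and let $\rho$ be the first time $\Pi$ reaches $\delta^2$. Up to time $\rho$ we have $s\le\delta^2$, $|Y_s-y_0|\le\delta$ and $|S_s-S_0|\le\delta^2$. Hence the drift of $\Pi$ is bounded by a constant $C_1$ \textit{independent of $\delta$}, and
\begin{equation}\label{eq:rho}
\rho\le\delta^2,\qquad\E\rho\ge\delta^2/C_1 .
\end{equation}
By \eqref{eq:touch} and the monotonicity of $\Gamma$ in time,
\begin{equation}\label{eq:close}
\zeta_s-\Gamma(t_0+s,Y_s)\le S_0+C_2\delta^2,\qquad s\le\rho .
\end{equation}
We shall take $S_0=O(\delta^2)$. Since $\Lambda(q)<f_0$, Lemma \ref{lem:dual} then applies for small $\delta$, with $c_1$ independent of $\delta$.

\textit{Step 2: the affine piece.} The maximizers of $V(t_0,x,y_0)-xz_0$ form an interval with left end $g_0$. Suppose that it is a single point. The function $V$ is continuous and sublinear in $x$, so all maximizers in the definition of $v(t,z,y)$ tend to $g_0$ as $(t,z,y)\to(t_0,z_0,y_0)$. These maximizers are the negatives of the subgradients of $v$ in $z$, and $\varphi'(z_0)=-g_0$. Thus the Lipschitz constant of $v-\varphi$ in $z$ tends to zero on shrinking neighbourhoods of $(t_0,z_0,y_0)$.

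Take $S_0=\delta^2$. By \eqref{eq:contact} and \eqref{eq:close}, $Z_\rho$ is within $C\delta^2$ of a zero of $(v-\varphi)(t_0+\rho,\cdot,Y_\rho)$. Consequently $(v-\varphi)(t_0+\rho,Z_\rho,Y_\rho)=o(\delta^2)$, uniformly. For small $\delta$, Lemma \ref{lem:dual} gives $\xi_0+\delta^2\le\Gamma(t_0,y_0)=\xi_0$, which is false. So $V(t_0,x,y_0)=\varphi(z_0)+xz_0$ on some interval $[g_0,x_1]$.

\textit{Step 3: maximizing sequences.} Fix $x\in(g_0,x_1)$ and any maximizing sequence $(\pi_j,\tau_j)$. This time take $S_0=-C_2\delta^2$, so that $0<Z_0-z_0\le C\delta^2$. By \eqref{eq:close} the last term in \eqref{eq:weak} vanishes. Hence
\[
c_1\limsup_j\E[\tau_j\wedge\rho]\le\varphi(Z_0)-\varphi(z_0)+x(Z_0-z_0)\le C(x-g_0)\delta^2+C\delta^4 .
\]
By \eqref{eq:rho}, $\E[\tau_j\wedge\rho]\ge\delta^2/C_1-\delta^2\PP(\tau_j<\delta^2)$. After moving $x_1$ closer to $g_0$, independently of the sequence, we obtain
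\begin{equation}\label{eq:fast}
\liminf_j\PP(\tau_j<\delta^2)\ge\frac1{2C_1}\qquad\mbox{for all small }\delta .
\end{equation}
On the other hand, Lemma \ref{lem:basic}(3) shows that the expectation of $V-G$ at time $\tau_j$ tends to zero. The function $V-G$ is bounded below by a positive constant in a fixed neighbourhood of $(t_0,x,y_0)$. By \eqref{eq:fast}, for every small $\delta$ and all large $j$, the state leaves this neighbourhood before time $\delta^2$ with probability at least $1/(3C_1)$.

For a constant sequence this contradicts the continuity of paths, so no optimal strategy exists. If $|\pi_j|\le NX^j$ for all $j$, the probability of leaving is at most $C_N\delta^2$, which is again a contradiction.

(2) By semiconvexity, a smooth function $\phi(t,y)$ touches $V(t,x_1,y)$ from below at $(t_0,y_0)$. Since $\varphi'(z_0)+x_1>0$, the equation $\varphi(\hat z)+x_1\hat z=\phi$ defines a smooth function $\hat z(t,y)$ with $\hat z(t_0,y_0)=z_0$. Put
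\[
l(t,x,y)=\varphi(\hat z)+x\hat z .
\]
As a function of $x$, this line is tangent to $G$ at a point near $g_0$, and $l\le V$ at $x_1$. By concavity $l\le V$ between these points. So $l$ touches $V$ from below at $(t_0,x,y_0)$ for every $x\in(g_0,x_1)$, and $\p_tl+\mathcal L^\pi l\le0$ there for all $\pi$.

As $\p_{xx}l=0$, this forces $\theta\hat z+\sigma^\top D_y\hat z=0$. In terms of $q=-D_y\hat z/((1-\gamma)\hat z)$, it says $\sigma^\top q=p_0$. Taking $\pi=0$ and letting $x\downarrow g_0$ gives
\[
\tfrac12\varphi''(z_0)\big(|\sigma^\top D_y\hat z|^2+|\eta^\top D_y\hat z|^2\big)-r\varphi(z_0)\le0 .
\]
By \eqref{eq:drift}, this is $\Lambda(q)\le f_0$.

It remains to see that $q$ is a slope. Let $z^*=G'(g(t,y))$. By \eqref{eq:contact},
\[
\varphi(\hat z)+x_1\hat z\le V(t,x_1,y)\le\varphi(z^*)+x_1z^* .
\]
Hence $\hat z\le z^*$ near $(t_0,y_0)$. In other words, $-\log\hat z/(1-\gamma)$ touches $\Gamma$ from above. \epf

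\noindent{\bf Remark:} In case (1), $v(t_0,\cdot,y_0)$ has a corner at $z_0$. Smooth fit therefore fails for the dual function, although it holds for $V$.

\section{Smoothness of the free boundary}

\begin{thm}\label{th:smooth}\sl
Suppose that every slope $q$ at $P_0$ satisfies
\begin{equation}\label{eq:good}
\Lambda(q)>f_0\qquad\mbox{and}\qquad p(q)\notin\mathcal D(y_0).
\end{equation}
Then $g$ is $C^\infty$ near $(t_0,y_0)$. Near $P_0$, the function $V$ is $C^\infty$ in $\CR$ up to the free boundary, with $\p_{xx}V<0$. The maximizer in $H[w]$ tends to $p(q)$ at $P_0$, where $q=D_y\Gamma(t_0,y_0)$.
\end{thm}

Besides Schauder theory and Hopf's lemma, we use two known estimates. H\"older spaces are parabolic, and time is reversed when the estimates are applied.
\begin{itemize}
\item[(W)] (Wang (2013), Corollary 1.2, extending Savin (2007).) Let $F$ be a degenerate elliptic operator, and let $\phi\in C^{3,\alpha}$ solve $\p_t\phi=F[\phi]$ in the unit cylinder. Assume that $F$ is uniformly elliptic and bounded in $C^2$ in a $\delta$-neighbourhood of the jets of $\phi$. Then every viscosity solution $u$ with $\|u-\phi\|_\infty\le\eps_0$ satisfies $\|u-\phi\|_{C^{2,\alpha}}\le C$ in the cylinder of half the size. The constants $\eps_0$ and $C$ depend only on the dimension, $\alpha$, $\delta$, $\|\phi\|_{C^{3,\alpha}}$ and these bounds on $F$.
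\item[(K)] (Krylov's boundary estimate; see Lieberman (1996), Chapter VII.) Let $\phi$ be continuous on a closed half cylinder $\{\chi\ge0\}$, smooth inside, and zero on $\{\chi=0\}$. If it solves a linear uniformly parabolic equation in nondivergence form with bounded coefficients and bounded right side, then $\phi/\chi$ is locally H\"older continuous up to $\{\chi=0\}$.
\end{itemize}

We prepare the proof with three lemmas, all under assumption \eqref{eq:good}. Write $\omega=(\xi-\Gamma(t,y))^+$.

\begin{lem}\label{lem:growth}\sl
We have $f_0>0$. Near $P_0$, $c\,\omega^2\le w\le C\omega^2$, and $|Dw|+|\p_tw|\le C\omega$ almost everywhere.
\end{lem}

\pf Suppose $f_0=0$. Then $k=0$ and $p(q)=p_0$, so $A^{p_0(y)}$ is uniformly elliptic near $P_0$. Locally, $\{f<0\}$ is the smooth domain $\{\xi>\Gamma_T(y)\}$. In this domain $w>0$ and $(\p_t+A^{p_0(y)})w\le\gamma f<0$. Hopf's lemma gives $\p_\xi w(P_0)>0$, contrary to $Dw(P_0)=0$. So $f_0>0$.

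The upper bounds on $w$ and $Dw$ follow from Theorem \ref{th:value}. Lemma \ref{lem:cone}(1) gives $|\p_tw|\le M\p_\xi w$.

For the lower bound, take $P_1\in\CR$ near $P_0$ and a small fixed $\eps>0$. The maximum of $w(P)-\eps|P-P_1|^2$ over a small closed Euclidean ball of radius $\delta$ about $P_1$ is positive, so it is attained in $\CR$. It cannot be interior, because Lemma \ref{lem:basic}(4) would then contradict $H[0]=-\gamma f\le-c$. Hence $w\ge\eps\delta^2$ somewhere on the sphere. By continuity the same holds when $P_1$ is a boundary point. Given $P\in\CR$, choose for $P_1$ the boundary point with the same $(t,y)$, and take $\delta=\omega(P)/(1+2M)$. Lemma \ref{lem:cone}(1) and monotonicity in $\xi$ give $w(P)\ge\eps\delta^2$. \epf

For boundary points $(t_j,\xi_j,y_j)\to P_0$ and numbers $\eps_j\downarrow0$, consider the rescalings
\begin{equation}\label{eq:blow}
w_j(s,\xi,y)=\eps_j^{-2}\,w(t_j+\eps_j^2s,\ \xi_j+\eps_j\xi,\ y_j+\eps_jy).
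\end{equation}

\begin{lem}\label{lem:blow}\sl
There is only one slope $q$ at $P_0$, and every sequence \eqref{eq:blow} converges locally uniformly to $h_q$, with $k\in(0,1)$ given by \eqref{eq:k}.
\end{lem}

\pf Along a subsequence, $w_j$ and the rescaled boundaries converge locally uniformly to some $\bar w$ and $\bar\Gamma$. By Lemma \ref{lem:growth} and Theorem \ref{th:lip}, neither depends on $s$. By Lemma \ref{lem:cone}(2), $\bar w$ is convex. It is $C^{1,1}$, and
\begin{equation}\label{eq:prof}
c\big((\xi-\bar\Gamma)^+\big)^2\le\bar w\le C\big((\xi-\bar\Gamma)^+\big)^2 .
\end{equation}
The inequalities of Lemma \ref{lem:basic}(4) pass to the limit. At points of twice differentiability they give $H_0(D^2\bar w)\le0$, with equality if $\bar w>0$ and $\p_{\xi\xi}\bar w<c_\gamma$. Limits of translates of $(\bar w,\bar\Gamma)$ have the same properties.

\textit{Step 1: if $\bar\Gamma(y)=q\cdot y$ for a slope $q$, then $\bar w=h_q$.} A convex function that is bounded above on a ray is nonincreasing along every line in that direction. Hence $\bar w$ is a function of $\xi-q\cdot y$ alone. Write its second derivative as $c_\gamma k'$. The value of $H_0$ is nondecreasing in $k'\ge0$, is strictly increasing on $[0,1)$, and vanishes at $k$. The inequality gives $k'\le k<1$. The equality then gives $k'=k$ almost everywhere in $\{\xi>q\cdot y\}$.

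\textit{Step 2: the slope is unique.} Take all centres equal to $P_0$. By semiconcavity, $\bar\Gamma(y)$ is the minimum of $q\cdot y$ over all slopes. Choose $e\ne0$ at which $\bar\Gamma$ is differentiable. Its gradient $q$ there is a slope.

Translate $\bar w$ to infinity along the ray through $(\bar\Gamma(e),e)$, on which it vanishes. The translates decrease, and their boundaries converge to $q\cdot y$. By Step 1 their limit is $h_q$, so $\bar w\ge h_q$. Testing $H_0(D^2\bar w)\le0$ with $p=p(q)$ gives
\[
\tr\big(a^{p(q)}D^2(\bar w-h_q)\big)\le0\qquad\mbox{in }\{\xi>q\cdot y\}.
\]
The constant matrix $a^{p(q)}$ is positive definite by \eqref{eq:good}. After a linear change of variables, $\bar w-h_q$ is therefore a nonnegative superharmonic function in a half-space. Such a function dominates the Poisson integral of its boundary values. By \eqref{eq:prof}, these values are at least $c(q\cdot y-\bar\Gamma(y))^2$. If there were a second slope, they would grow quadratically on an open cone, and the Poisson integral would diverge.

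\textit{Step 3: moving centres.} By uniform semiconcavity and Step 2, the slopes at boundary points tending to $P_0$ converge to $q$. So $\bar\Gamma(y)=q\cdot y$ for every sequence \eqref{eq:blow}, and Step 1 applies. \epf

\begin{lem}\label{lem:int}\sl
Near $P_0$, the function $w$ is smooth in $\CR$ and solves $\p_tw+H[w]=0$. It satisfies $|\p_t^iD^jw|\le C_{ij}\,\omega^{2-2i-j}$. As the point tends to $P_0$ in $\CR$,
\[
D^2w\to\mathsf M_0:=c_\gamma k\,(1,-q)\otimes(1,-q).
\]
\end{lem}

\pf Let $P_j\to P_0$ in $\CR$. Form \eqref{eq:blow} about the boundary point below $P_j$, with $\eps_j=\omega(P_j)$. Then $P_j$ becomes $(0,1,0)$. Fix a small cylinder about this point on whose closure $h_q$ is a positive quadratic polynomial.

Near the jets of $h_q$, the rescaled operators $H_j$ converge in $C^\infty$ to $H_0$. The derivative of $H_0$ at $\mathsf M_0$ is the positive definite matrix $\frac12a^{p(q)}$. The linearized parabolic operator has a bounded right inverse from $C^{2,\alpha}$ to $C^{4,\alpha}$, given by extension and convolution with its heat kernel. By the implicit function theorem there are solutions $\phi_j$ of $\p_s\phi_j+H_j[\phi_j]=0$ with $\phi_j\to h_q$ in $C^{4,\alpha}$. By Lemma \ref{lem:blow}, $w_j-\phi_j\to0$ uniformly.

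Since $H$ can be infinite, we apply (W) to the functions $V^N$ from Lemma \ref{lem:basic}. For fixed $j$, the rescalings of $V^N/G-1$ converge uniformly to $w_j$. For large $N$ they are viscosity solutions in the cylinder of equations with finite continuous operators. These operators agree with $H_j$ in a fixed neighbourhood of the jets of $h_q$. So (W) gives an interior $C^{2,\alpha}$ bound independent of large $j$ and $N$, and $w_j$ inherits it.

Thus $w_j\to h_q$ in $C^2$ near $(0,1,0)$, and $w_j$ is a classical solution. Schauder estimates bound all its derivatives. As the sequence $P_j$ was arbitrary, scaling back proves the lemma. \epf

\noindent{\bf Proof of Theorem \ref{th:smooth}:} By Lemma \ref{lem:int}, $\p_{\xi\xi}w$ is close to $c_\gamma k>0$ in $\CR$ near $P_0$. We make a second dual transformation, now of $w$:
\[
\chi=\p_\xi w,\qquad\psi(t,\chi,y)=\chi\xi-w .
\]
It maps $\overline{\CR}$ near $P_0$ homeomorphically onto a relatively open subset of $\{\chi\ge0\}$, and $\chi$ is comparable to $\omega$. We have $\p_\chi\psi=\xi$, $D_y\psi=-D_yw$ and $\p_t\psi=-\p_tw$. In particular,
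\[
\psi(t,0,y)=0,\qquad\p_\chi\psi(t,0,y)=\Gamma(t,y).
\]
In this proof $D\psi$ is the gradient in $(\chi,y)$. The equation for $w$ becomes
\begin{equation}\label{eq:psi}
\p_t\psi+\Phi(D^2\psi,D\psi,\psi,\chi,y)=0 ,
\end{equation}
where $\Phi$ is smooth near the closure of the set of jets that occur. If $J$ is the Jacobian matrix of $(\xi,y)\mapsto(\chi,y)$, a variation $\mathsf N$ of $D^2\psi$ changes $D^2w$ by $-J^\top\mathsf NJ$ to first order. So the linearization of $\Phi$ has the matrix $\frac12Ja^pJ^\top$, and \eqref{eq:psi} is uniformly parabolic. Lemmas \ref{lem:growth} and \ref{lem:int} and the chain rule give
\begin{equation}\label{eq:psib}
|\p_t\psi|+|D_y\psi|\le C\chi,\qquad|\p_t^iD^j\psi|\le C_{ij}\,\chi^{2-2i-j}\quad(2i+j\ge2).
\end{equation}

We show that $D^2\psi$ and $\p_t\psi$ are H\"older continuous up to $\chi=0$. Each $\phi=\p_{y_i}\psi$ vanishes on $\{\chi=0\}$ and solves the differentiated equation, whose lower order terms are bounded. By (K), on a cylinder of size $\chi/2$ centred at height $\chi$, it differs from a linear function by $O(\chi^{1+\alpha})$, for some $\alpha\in(0,1)$. Interpolation with $|D^4\phi|\le C\chi^{-3}$ gives
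\[
|D^2D_y\psi|\le C\chi^{\alpha/2-1}.
\]
In the same way, interpolation between the bounds for $\p_t\psi$ in \eqref{eq:psib} gives
\[
\chi|D\p_t\psi|+\chi^2\big(|D^2\p_t\psi|+|\p_t^2\psi|\big)\le C\chi^{1/2}.
\]
Differentiating \eqref{eq:psi} in $\chi$ now yields $|\p_\chi^3\psi|\le C\chi^{\alpha/2-1}$. Therefore both $u=D^2\psi$ and $u=\p_t\psi$ satisfy
\[
\chi|Du|+\chi^2|\p_tu|\le C\chi^{\alpha/2}.
\]
Two points at parabolic distance $\delta$ can be joined by first raising $\chi$ by $\delta$. Integrating along this path shows that $u$ is H\"older continuous with exponent $\alpha/2$.

So $\psi$ is a $C^{2,\alpha/2}$ solution of a smooth parabolic equation with zero data on a flat boundary. Apply the boundary Schauder estimates repeatedly to difference quotients in $t$ and $y$, and recover the normal derivatives from \eqref{eq:psi}. This gives $\psi\in C^\infty$ up to $\chi=0$. Hence $\Gamma$ is smooth, and inverting the transformation shows that $w$ is smooth up to the free boundary. The remaining statements follow from $D^2w\to\mathsf M_0$ and $k<1$. \epf

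\section{The manager's strategy in two classes of markets}

The equation $\sigma^\top q=p_0$ has no solution if $\theta$ lies outside the range of $\sigma^\top$. This is the case, for example, if some rewarded stock risk is uncorrelated with all the factors. In such markets the picture for constant coefficients persists.

\begin{thm}\label{th:free}\sl
Suppose that the distance from $\theta(y)$ to the range of $\sigma(y)^\top$ is bounded away from zero on compact sets. Then $g$ is $C^\infty$ on $\{0<g<\infty\}$, and $V$ is $C^\infty$ in $\CR$ with $\p_{xx}V<0$. From every point of $\CR$ it is optimal to use
\begin{equation}\label{eq:pi}
\pi^*=-\frac{\theta\,\p_xV+\sigma^\top D_y\p_xV}{\p_{xx}V}
\end{equation}
and to stop at the first exit from $\CR$.
\end{thm}

\pf For every $q$ we have $\Lambda(q)=\infty$, and $p(q)$ lies outside the range of $\sigma^\top$, which contains $\mathcal D$. So Theorem \ref{th:smooth} applies at every boundary point.

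Let $\theta^0$ be the projection of $\theta$ on the kernel of $\sigma$. Almost everywhere, $\p_tV+\mathcal L^\pi V\le0$ for all $\pi$. With $\pi=\lambda\theta^0$, Theorem \ref{th:value} gives locally
\[
|\theta^0|^2\big(\lambda\,\p_xV+\tfrac12\lambda^2\p_{xx}V\big)\le C\qquad\mbox{for all }\lambda>0 .
\]
The derivative $\p_xV$ is continuous, and it is positive because $V$ is concave and unbounded above in $x$. Hence $\p_{xx}V\le-c$ locally. It follows that $\pi^*$ is locally bounded and that its component in the kernel of $\sigma$ is locally bounded away from zero.

By Lemma \ref{lem:basic}(4), near each point of $\CR$ we thus have $\p_tw+\max_pA^p(1+w)=0$ almost everywhere, where $p$ ranges over a compact set on which $A^p$ is uniformly elliptic. The Evans--Krylov theorem for Bellman equations (see Krylov (1987), Chapter 6) gives $w\in C^{2,\alpha}$. Since $H$ is smooth on concave jets, Schauder theory gives $w\in C^\infty(\CR)$.

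The feedback \eqref{eq:pi} defines a wealth process until the time $\tau^*$ at which the state has left every compact subset of $\CR$. Under $\Q$, $e^{-rs}X_s$ is a nonnegative local martingale on $[0,\tau^*)$. So it converges and has finite quadratic variation, and the strategy is admissible. The limit state lies on the boundary of $\CR$, where $V=G$; this includes $x=0$ and $t=T$.

Before $\tau^*$, $e^{-rs}V(t+s,X_s,Y_s)$ is a local $\PP$-martingale. It is bounded by $CG(X_s)$. By H\"older's inequality, as in Lemma \ref{lem:basic}, $G(X)$ is bounded in $L^{1+\eps}(\PP)$ over all stopping times, for some $\eps>0$. Hence $V(t,x,y)=\E[e^{-r\tau^*}G(X_{\tau^*})]$. \epf

For one stock and one correlated factor, the hypothesis of Theorem \ref{th:free} fails. Both cases then occur.

\begin{thm}\label{th:one}\sl
Let $n=m=d=1$.
\begin{itemize}
\item[(1)] Let $\sigma=\varrho\,\varsigma(y)$ and $\eta=\sqrt{1-\varrho^2}\,\varsigma(y)$, with $\varsigma>0$ and a constant correlation $\varrho$. Assume $\inf\kappa>0$. If $|\varrho|$ is small enough, then $g$ is bounded and the conclusions of Theorem \ref{th:smooth} hold at every boundary point.
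\item[(2)] Consider a market with $\eta\equiv0$ and a point $y_0$ with $0<\kappa(y_0)<r$. Put $\Theta(y)=\int_{y_0}^yp_0/\sigma$. Assume that $\Gamma_T-\Theta$ has a strict local minimum at $y_0$, and that
\begin{equation}\label{eq:cond}
\mathcal L_Y\Gamma_T(y_0)<\frac{\theta(y_0)^2}{2(1-\gamma)} .
\end{equation}
Then there are $0<t_1<t_2<T$ with the following property. In every market whose coefficients $(b,\sigma,\eta,\theta)$ are close enough to the given ones in $C^1(\R)$, and for every $t\in[t_1,t_2]$, Theorem \ref{th:gamble}(1) applies at some boundary point $(t,\Gamma(t,y_t),y_t)$. In particular, no optimal strategy exists from $(t,x,y_t)$ for $x$ in an open interval.
\end{itemize}
\end{thm}

\pf (1) By Theorem \ref{th:value}, $g\le rK/\inf\kappa$. By Theorem \ref{th:lip}, all slopes are bounded independently of $t$, $y$ and $\varrho$. Also $\inf|p_0|>0$. For small $|\varrho|$ we therefore have $|\sigma q|<|p_0|$, which gives $\Lambda(q)=\infty$ and $p(q)\neq0$. Since $\mathcal D=\{0\}$, condition \eqref{eq:good} holds.

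(2) Put $\xi^*=\Gamma_T(y_0)$, computed in the given market.

\textit{Step 1: in the given market, $\Gamma(t,y_0)<\xi^*$ for all $t<T$.} In \eqref{eq:zeta} take $\nu=0$, $Y_0=y_0$ and $\zeta_0=\xi^*$. Let $\rho$ be the exit time of $(\zeta,Y)$ from a small neighbourhood of its starting point. By \eqref{eq:drift}, the drift of $e^{-rs}\varphi(Z_s)$ is
\[
\Delta_s=e^{-rs+\gamma\zeta_s}\kappa(Y_s)\big(1-e^{-(\zeta_s-\Gamma_T(Y_s))}\big).
\]
The process $\zeta-\Gamma_T(Y)$ starts at zero. Its initial diffusion coefficient vanishes because $\Gamma_T'(y_0)=\Theta'(y_0)$, and its initial drift is positive by \eqref{eq:cond}. It\^o's formula and $\PP(\rho\le s)=o(s)$ give $\E[\Delta_s\1_{\{s<\rho\}}]=cs+o(s)$ with $c>0$. Thus, for $\tau=s\wedge\rho$ with small $s$,
\[
\E[e^{-r\tau}\varphi(Z_\tau)]>\varphi(Z_0).
\]
Since $\eta\equiv0$, the bounded positive claim $X_\tau=e^{\zeta_\tau}-K$ depends only on $\tilde W$. By martingale representation it is replicated from the wealth $x$ given by $xZ_0=\E[e^{-r\tau}X_\tau Z_\tau]$. Therefore
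\[
v(t,Z_0,y_0)\ge\E[e^{-r\tau}G(X_\tau)]-xZ_0=\E[e^{-r\tau}\varphi(Z_\tau)]>\varphi(Z_0),
\]
and \eqref{eq:contact} proves the claim.

\textit{Step 2: nearby markets.} Choose a compact interval $\mathcal J$ with $y_0$ in its interior, on which $0<\kappa<r$, and on which $\Gamma_T-\Theta>\xi^*$ except at $y_0$. From now on $\Gamma_T$, $\Theta$ and $\kappa$ refer to the nearby market. On $\mathcal J$ they are uniformly close to the original functions.

By Lemma \ref{lem:T} there is $t_1<T$ such that, in all nearby markets and for $t\ge t_1$, we have $0<g<\infty$ on $\mathcal J$ and $\Gamma(t,\cdot)-\Theta>\xi^*$ at both ends of $\mathcal J$. Fix $t_2\in(t_1,T)$. By Step 1, $w(t_2,\xi^*-2\eps,y_0)>0$ in the given market for some $\eps>0$. The process $L$ depends continuously in probability on the coefficients. By \eqref{eq:VQ} and Fatou's lemma, the strict inequality persists in nearby markets. Thus $\Gamma(t,y_0)<\xi^*-2\eps$ for $t\le t_2$. We may also assume that $\Gamma_T-\Theta\ge\xi^*-\eps$ on $\mathcal J$.

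For $t\in[t_1,t_2]$, the continuous function $\Gamma(t,\cdot)-\Theta$ therefore attains its minimum over $\mathcal J$ at an interior point $y_t$, and $\Gamma(t,y_t)<\Gamma_T(y_t)-\eps$. Condition \eqref{eq:touch} holds there with $q=\Theta'(y_t)$, and $\sigma q=p_0$ at $y_t$. Finally,
\[
f(\Gamma(t,y_t),y_t)\ge(e^\eps-1)\kappa(y_t)>\frac{1-\gamma}2\,\eta(y_t)^2q^2=\Lambda(q),
\]
provided that $\eta$ is small enough. \epf

\noindent{\bf Example:} Take $\gamma=\frac12$, $r=0.05$ and $\varsigma\equiv0.04$. Near $y_0=0.3$ let
\[
\theta(y)=y,\qquad b(y)=0.25\,(0.35-y),
\]
as in the model of Kim-Omberg (1996). Extend these to bounded functions with bounded derivatives and with $\theta\ge0.25$. Then $\kappa=\theta^2-0.05\ge0.0125$, so part (1) applies for small $|\varrho|$.

For $\varrho=-1$ we have $\kappa(y_0)=0.04<r$ and $\Theta'(y)=-50y$ near $y_0$. At $y_0$,
\[
\Gamma_T'=\Theta'=-15,\qquad\Gamma_T''=175>\Theta''=-50,\qquad\mathcal L_Y\Gamma_T=-0.0475<0.09=\frac{\theta^2}{2(1-\gamma)} .
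\]
So part (2) applies. For every $K$ and $T$, and all $\varrho$ close enough to $-1$, there are initial states without an optimal strategy.

\medskip
\noindent{\bf Financial meanings:} Close to the threshold, waiting loses utility at the rate $f$. It is worthwhile only if wealth fluctuates enough \textit{relative to the threshold}, and \eqref{eq:k} balances these two effects. The threshold itself moves with the factor. When $\sigma^\top q=p_0$, the Merton portfolio moves wealth in step with it, and only the untraded risk separates them. If that risk is too small, the manager has to create the fluctuation herself. By \eqref{eq:fast}, a nearly optimal strategy takes a very large position and, with probability bounded below, quits almost at once. The effect also reaches neighbouring states. If boundary points covered by Theorem \ref{th:smooth} approach a point covered by Theorem \ref{th:gamble}(1), then \eqref{eq:k} and \eqref{eq:pq} show that $|p(q)|$ grows like $|p_0-\sigma^\top q|^{-1}$.

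\section{Concluding remark}

In the factor markets considered here the exercise region is always given by a wealth threshold. What happens at the threshold depends on the comparison of $\Lambda(q)$ with $f$, and a change of correlation alone can lead from a smooth free boundary to the nonexistence of an optimal strategy.

Theorems \ref{th:gamble}(1) and \ref{th:smooth} do not cover points with $\Lambda(q)=f$, points with $\Lambda(q)<f$ at which \eqref{eq:touch} fails, or points with a degenerate portfolio $p(q)$. We have not determined whether $g$ is smooth at a point where the manager gambles. Finally, the states without an optimal strategy found in Theorem \ref{th:one} form a two-parameter family. Outside the setting of Theorem \ref{th:free}, we do not know whether an optimal strategy exists from almost every state.

\end{document}
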